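\documentclass{article}
\usepackage[top=3cm,bottom=3cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{dfnt}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cV}{\mathcal V}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Hierarchical null controllability of a weakly degenerate equation with a gradient term: arbitrary regions and the critical exponent $2/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
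We study the Stackelberg--Nash strategy for the weakly degenerate operator $y_t-(a(x)y_x)_x+F(t,x,y,y_x)$ on an interval. The nonlinearity is $C^1$ in $(y,y_x)$ with bounded derivatives, which need not vanish at the degenerate point. The leader acts on any set of positive measure, and finitely many followers act and observe on arbitrary measurable sets. If the followers' controls are sufficiently penalized and their targets decay like $e^{-\Lambda/(T-t)}$, the state can be driven to zero along a Nash quasi-equilibrium. Suppose also that $F$ has bounded second derivatives, that $|F_{y_xy_x}|\le M\gamma(x)$, and that the penalization is large relative to the data. Then this quasi-equilibrium is the unique Nash equilibrium, provided that $\gamma a^{-2}\int_0^x a^{-1}$ is integrable. If it is not integrable, there are such an $F$ and arbitrarily small targets for which no Nash equilibrium exists when the leader and the initial state are small. For $a=x^\alpha$ and $\gamma=1$ the condition reads $\alpha<2/3$.
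\end{abstract}

\noindent\textbf{Mathematics Subject Classification.} 35K58; 35K65; 91A65; 93B05; 93C20.

\section{Introduction}

Fix $T>0$ and write $\Omega=(0,1)$, $Q=(0,T)\times\Omega$. Let $\omega,\omega_1,\dots,\omega_N$ be measurable subsets of $\Omega$ with $|\omega|>0$, and put $\omega_T=(0,T)\times\omega$. The system under study is
\begin{equation}\label{eq}
\left\{\begin{array}{ll}
y_t-(a(x)y_x)_x+F(t,x,y,y_x)=h\chi_\omega+\sum_{i=1}^Nv^i\chi_{\omega_i}&\text{in }Q,\\
y(t,0)=y(t,1)=0&\text{on }(0,T),\\
y(0,\cdot)=y^0&\text{in }\Omega.
\end{array}\right.
\end{equation}
Here $y^0\in L^2(\Omega)$, $h\in L^2(\omega_T)$ is the leader, and $v^i\in L^2((0,T)\times\omega_i)$ are the followers. Throughout the paper the diffusion is weakly degenerate:
\begin{equation}\label{k}
a\in C([0,1])\cap C^1((0,1]),\quad a(0)=0,\quad a>0\text{ and }xa'\le\tau a\text{ on }(0,1],\quad 0\le\tau<1.
\end{equation}
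We set $A(x)=\int_0^x a^{-1}$.

\begin{assumption}
The function $F=F(t,x,y,\xi)$ is measurable in $(t,x)$. The first condition below is always in force, and the second only where stated.
\begin{itemize}
\item[$(F_1)$] $F$ is $C^1$ in $(y,\xi)$, $F(t,x,0,0)=0$, and $|F_y|+|F_\xi|\le M$.
\item[$(F_2)$] $F$ is $C^2$ in $(y,\xi)$, $|F_{yy}|+|F_{y\xi}|\le M$, and $|F_{\xi\xi}|\le M\gamma(x)$, where $\gamma:\Omega\to[0,1]$ is measurable.
\end{itemize}
\end{assumption}

Follower $i$ observes a measurable set $\omega_{i,d}\subset\Omega$, has a target $y_{i,d}\in L^2((0,T)\times\omega_{i,d})$, and pays
\[
J_i(h;v)=\frac{\alpha_i}2\int_0^T\!\!\int_{\omega_{i,d}}|y-y_{i,d}|^2+\frac{\mu_i}2\int_0^T\!\!\int_{\omega_i}|v^i|^2,\qquad\alpha_i,\mu_i>0.
\]
\begin{dfnt}
Given $h$, the family $v=(v^1,\dots,v^N)$ is a \emph{Nash equilibrium} if each $v^i$ is a global minimizer of $J_i$ when the other controls are frozen. It is a \emph{Nash quasi-equilibrium} if the G\^ateaux derivative of each $J_i$ with respect to $v^i$ vanishes.
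\end{dfnt}
The strategy has two steps. The followers first answer a leader with a Nash equilibrium. The leader is then chosen so that $y(T)=0$.

Hierarchical control of PDEs goes back to Lions \cite{Lions}. Null controllability in this framework was obtained by Araruna, Fern\'andez-Cara and Santos \cite{AFS} for two followers, under the conditions
\begin{equation}\label{geo}
\omega_{1,d}=\omega_{2,d},\qquad \omega_{1,d}\cap\omega\ne\emptyset,
\end{equation}
all sets being open. In \cite{AFGS} the observation sets may have different intersections with $\omega$, but both must still meet $\omega$. The necessity of such assumptions is recorded as an open question in \cite{BMO}. Degenerate equations were first treated in \cite{AAF}.

Our starting point is the theorem of Djomegne, Kenne, Dorville and Zongo \cite{DKDZ}. It concerns \eqref{eq} with $N=2$ and $F=F(y,y_x)$, under \eqref{geo} and for large $\mu_i$, with a weight of order $\exp(C(T-t)^{-4})$ on the targets. Their hypothesis $(H_5)$ is used in the proof as a bound $|F_\xi|\le C\beta(x)$ with $\beta(x)=O(x)$. For a function independent of $x$, this bound forces $F_\xi=0$. Later, Gao, Yang and Zhang \cite{GYZ} treated an interior degeneracy without gradient term. Gamboa, L\'imaco and Yapu \cite{GLY} obtained a local result on moving domains for $F(y,\beta(x)y_x)$ with $\beta^2\le a$. Both papers assume \eqref{geo}.

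A drift $by_x$ is delicate even with a single control. For $a=x^\alpha$, null controllability was proved in \cite{FT} when $|b|\le Cx^{\alpha/2}$, in \cite{WD} for bounded $b$ and $\alpha<1/2$, and in \cite{WZDL} for $\alpha<1$ and $b\in W^{2,1}_\infty$. Linearizing \eqref{eq} produces drifts that are merely bounded. Control from measurable sets in the presence of bounded time-dependent potentials was obtained recently for the nondegenerate heat equation \cite{Zhu,WZ}. We do not use those results.

\subsection{Main results}

We write $\|\cdot\|$ for the $L^2$ norm of a function on its domain, and we extend controls and targets by zero. Put $\eps_i=\alpha_i/\mu_i$ and $\eps=\sum_i\eps_i$. Let $\cO$ run over the distinct sets among $\omega_1,\dots,\omega_N$. For $\Lambda>0$ define
\[
\kappa(t)=e^{-\Lambda/(T-t)},\qquad Y_\cO=\sum_{i:\,\omega_i=\cO}\eps_iy_{i,d},\qquad D=\|y^0\|+\sum_\cO\|\kappa^{-1}Y_\cO\|.
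\]
In particular, $D\le\|y^0\|+\eps\max_i\|\kappa^{-1}y_{i,d}\|$.

\begin{theorem}\label{T1}
Assume \eqref{k} and $(F_1)$. There are $\Lambda,C_0,\eps_*>0$, depending only on $a,\omega,T,M$, with the following property. If $\eps\le\eps_*$ and $D<\infty$, there exist a leader with $\|h\|\le C_0D$ and an associated Nash quasi-equilibrium such that $y(T)=0$.
\end{theorem}

The passage to true equilibria is governed by
\[
I(a,\gamma)=\int_0^1\frac{\gamma(x)A(x)}{a(x)^2}\,dx.
\]

\begin{theorem}\label{T2}
Assume \eqref{k}, $(F_1)$, $(F_2)$ and $I(a,\gamma)<\infty$. There is $\eps^*\in(0,\eps_*]$, depending only on $a,\gamma,\omega,T,M$, such that the following holds for $R\ge1$ and $\eps\le\eps^*/R$.
\begin{enumerate}[(i)]
\item If $\|y^0\|+\|h\|+\sum_i\|y_{i,d}\|\le R$, there is exactly one Nash equilibrium, and it is the only quasi-equilibrium.
\item If $\|y^0\|+C_0D+\sum_i\|y_{i,d}\|\le R$, there is a leader with $\|h\|\le C_0D$ whose Nash equilibrium gives $y(T)=0$.
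\end{enumerate}
\end{theorem}

Thus, for fixed $\alpha_i$, $y^0$ and targets with $\kappa^{-1}y_{i,d}\in L^2$, Stackelberg--Nash null controllability holds for all large $\mu_i$, whatever the position of the regions. The integral $I(a,\gamma)$ is finite for every $\tau<1$ when $\gamma\le Ca$. This covers $F_\xi=0$, as well as nonlinearities $F(y,\beta(x)y_x)$ with $\beta^2\le a$. It is finite for $\gamma=1$ when $\tau<2/3$.

The integral condition cannot be weakened, even under \eqref{geo}.

\begin{theorem}\label{T3}
Let $N=2$, $\omega=(\frac12,1)$, $\omega_1=\omega_2=\cO=(0,\frac12)$ and $\omega_{1,d}=\omega_{2,d}=\Omega$.
\begin{enumerate}[(i)]
\item Assume \eqref{k} and $I(a,\gamma)=\infty$, and let $F=\gamma(x)(\sqrt{1+\xi^2}-1)$. For all $\alpha_i,\mu_i$ with $\eps$ small enough, there are arbitrarily small bounded targets with the following properties. They vanish near $t=T$, they satisfy $Y_\cO=0$, and for some $r>0$ no Nash equilibrium exists when $\|y^0\|+\|h\|\le r$.
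\item Let $a=x^\alpha$ with $2/3<\alpha<1$. There is $F=F(t,x,\xi)$ satisfying $(F_1)$ and $(F_2)$ with $\gamma=1$ such that, for all $\alpha_i,\mu_i>0$, there are arbitrarily small bounded targets with $Y_\cO=0$ for which no pair $(y^0,h)$ admits a Nash equilibrium with $y(T)=0$.
\end{enumerate}
\end{theorem}

Part (i), with $y^0=0$ and hence $D=0$, shows that both conclusions of Theorem \ref{T2} fail when $I(a,\gamma)=\infty$. Part (ii) excludes leaders of any size. Its targets cancel in $Y_\cO$, but they do not decay exponentially one by one. Since $I(x^\alpha,1)=(1-\alpha)^{-1}\int_0^1x^{1-3\alpha}dx$, we obtain the following.

\begin{cor}
Let $a=x^\alpha$, $0<\alpha<1$. The conclusions of Theorem \ref{T2} hold for all regions and all $F(y,\xi)\in C^2(\R^2)$ with $F(0,0)=0$ and bounded first and second derivatives if and only if $\alpha<2/3$.
\end{cor}

The usual proof applies a Carleman estimate to every component of the adjoint system and removes the extra local terms by means of \eqref{geo}. We choose instead a weight $\varphi$ with $\varphi_t\gg a\varphi_x^2$. It gives a Carleman estimate for the backward component and, with exactly the same weight, an energy estimate for the forward components. These then need no observation.

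Section \ref{well} contains the functional setting. Section \ref{low} characterizes quasi-equilibria, and Section \ref{conv} shows when they are equilibria. The Carleman and observability estimates are in Section \ref{carl}. Theorems \ref{T1} and \ref{T2} are proved in Section \ref{null}, and Theorem \ref{T3} in Section \ref{sharp}. Concluding remarks and an appendix follow.

\section{Well-posedness and flux estimates}\label{well}

By \eqref{k}, $a/x^\tau$ is nonincreasing. Hence $a\ge a(1)x^\tau$, the function $x/a$ increases from $0$, the function $\sqrt a/x$ decreases strictly from $+\infty$, and
\[
A(x)\le\frac{x}{(1-\tau)a(x)}\le Cx^{1-\tau}.
\]
Let $V$ be the space of absolutely continuous functions on $[0,1]$ with $u(0)=u(1)=0$ and $\|u\|_V^2=\int au_x^2<\infty$. Hardy's inequality in the variable $A(x)$ gives the following estimate (see also \cite{ACF}):
\begin{equation}\label{hardy}
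\int_0^\delta\frac a{x^2}u^2\le\frac4{(1-\tau)^2}\int_0^\delta au_x^2,\qquad u\in V,\quad 0<\delta\le1.
\end{equation}
Put $\|u\|_*^2=\int u^2/a$. Since $|u(x)-u(x')|^2\le|A(x)-A(x')|\,\|u\|_V^2$, the embedding $V\subset C([0,1])$ is compact. Therefore, for each $\theta>0$,
\begin{equation}\label{ehr}
\|u\|_*\le\theta\|u\|_V+C_\theta\|u\|,\qquad\text{while}\qquad\Big|\int bu_xw\Big|\le\|b\|_\infty\|u\|_V\|w\|_*.
\end{equation}
Set $Z=L^2(0,T;V)$ and $W=Z\cap H^1(0,T;V')\subset C([0,T];L^2(\Omega))$. Let $Lu=-(au_x)_x$, with $D(L)=\{u\in V:au_x\in H^1(\Omega)\}$. A pair $(b,c)$ is \emph{admissible} if $|b|,|c|\le M$ in $Q$. We write
\[
\cP_{b,c}z=z_t+Lz+bz_x+cz,\qquad\cP^*_{b,c}p=-p_t+Lp-(bp)_x+cp.
\]
All constants below are uniform over admissible pairs. The next two propositions are proved in the Appendix.

\begin{prop}\label{wp}
\begin{enumerate}[(a)]
\item The problem $\cP_{b,c}z=f\in L^2(0,T;V')$, $z(0)=z^0$, has a unique solution in $W$, and $\|z\|_W\le C(\|f\|_{L^2(V')}+\|z^0\|)$. The same holds for $\cP^*_{b,c}$ with a final datum.
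\item These solutions converge in $W$ if the data converge and the admissible coefficients converge in measure.
\item For fixed $z^0$, the forward solutions corresponding to all admissible pairs and to a bounded set of $f\in L^2(Q)$ form a relatively compact subset of $Z$.
\item System \eqref{eq} has a unique solution in $W$.
\end{enumerate}
\end{prop}

By the mean value formula, the difference of two solutions of \eqref{eq} solves a linear equation with admissible coefficients.

\begin{prop}\label{flux}
Let $f\in L^2(Q)$. If $\cP_{b,c}z=f$, $z(0)=0$ and $\cP^*_{b,c}p=f$, $p(T)=0$, then
\[
\|az_x\|_{L^3(0,T;L^\infty(\Omega))}+\|p/A\|_{L^3(0,T;L^\infty(\Omega))}\le C\|f\|.
\]
\end{prop}

\section{Characterization of Nash quasi-equilibria}\label{low}

We omit the variables $(t,x)$ in $F$. To $z\in Z$ we associate the admissible pairs
\begin{equation}\label{coef}
(b_0^z,c_0^z)=\int_0^1(F_\xi,F_y)(\theta z,\theta z_x)\,d\theta,\qquad(b_1^z,c_1^z)=(F_\xi,F_y)(z,z_x).
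\end{equation}
They depend continuously on $z\in Z$ for convergence in measure, and $F(z,z_x)=b_0^zz_x+c_0^zz$. As in \cite{AFS,DKDZ}, we consider the system
\begin{equation}\label{lin}
\left\{\begin{array}{ll}
\cP_{b_0,c_0}y=h\chi_\omega-\sum_i\mu_i^{-1}p^i\chi_{\omega_i},&y(0)=y^0,\\
\cP^*_{b_1,c_1}p^i=\alpha_i(y-y_{i,d})\chi_{\omega_{i,d}},&p^i(T)=0.
\end{array}\right.
\end{equation}

\begin{prop}\label{char}
A family $v$ is a quasi-equilibrium if and only if $v^i=-\mu_i^{-1}p^i\chi_{\omega_i}$, where $(y,p^1,\dots,p^N)$ solves \eqref{lin} with the coefficients \eqref{coef} taken at $z=y$. In that case, if follower $i$ changes $v^i$ to $v^i+w$ and the new state is $y+z$, then $J_i$ changes by
\begin{equation}\label{ident}
\frac{\alpha_i}2\|z\chi_{\omega_{i,d}}\|^2+\frac{\mu_i}2\|w\|^2-\int_Qp^i\cR,
\end{equation}
where $\cR=F(y+z,y_x+z_x)-F(y,y_x)-b_1^yz_x-c_1^yz$. Every Nash equilibrium is a quasi-equilibrium.
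\end{prop}

\begin{proof}
Let $y$ be the state of an arbitrary family $v$, and define $p^i$ by the second line of \eqref{lin}. Let $y+z^\varsigma$ be the state for $v^i+\varsigma w$. Then $z^\varsigma\to0$ in $W$ as $\varsigma\to0$. Moreover $z^\varsigma/\varsigma$ solves a linear equation whose coefficients tend to $(b_1^y,c_1^y)$ in measure. By Proposition \ref{wp}(b),
\begin{equation}\label{gat}
z^\varsigma/\varsigma\to\zeta\ \text{ in }W,\qquad\cP_{b_1^y,c_1^y}\zeta=w,\quad\zeta(0)=0.
\end{equation}
By duality, the derivative of $J_i$ in the direction $w$ is $\int_Q(\mu_iv^i+p^i)w$. This proves the first and last assertions.

For the second, $\cP_{b_1^y,c_1^y}z=w-\cR$. Hence $\alpha_i\int_Q(y-y_{i,d})\chi_{\omega_{i,d}}z=\int_Qp^i(w-\cR)$, and \eqref{ident} follows by expanding the squares in $J_i$.
\end{proof}

\begin{lemma}\label{apr}
There is $\eps_0=\eps_0(a,T,M)\in(0,1]$ such that, for $\eps\le\eps_0$ and any admissible pairs, \eqref{lin} has a unique solution, and
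\[
\|y\|_W+\Big\|\sum_i\mu_i^{-1}p^i\chi_{\omega_i}\Big\|\le C\Big(\|y^0\|+\|h\|+\sum_\cO\|Y_\cO\|\Big).
\]
\end{lemma}

\begin{proof}
Let $\mathcal Tf$ solve $\cP^*_{b_1,c_1}p=f$, $p(T)=0$. Then
\[
\sum_i\mu_i^{-1}p^i\chi_{\omega_i}=\sum_i\eps_i\chi_{\omega_i}\mathcal T(y\chi_{\omega_{i,d}})-\sum_\cO\chi_\cO\mathcal TY_\cO.
\]
The first sum on the right has norm at most $C\eps\|y\|$. The contraction principle in $L^2(Q)$ concludes the proof.
\end{proof}

\section{From quasi-equilibria to Nash equilibria}\label{conv}

\begin{prop}\label{nash}
Assume $(F_2)$ and $I(a,\gamma)<\infty$. There is $\eps_{\rm N}=\eps_{\rm N}(a,\gamma,T,M)\in(0,\eps_0]$ with the following property. If $R\ge1$, $\eps R\le\eps_{\rm N}$ and $\|y^0\|+\|h\|+\sum_i\|y_{i,d}\|\le R$, then there is at most one quasi-equilibrium, and it is a Nash equilibrium.
\end{prop}

\begin{proof}
Let $v$ be a quasi-equilibrium. Lemma \ref{apr} gives $\|y\|\le CR$, so $\|p^i/A\|_{L^3(L^\infty)}\le C\alpha_iR$ by Proposition \ref{flux}. Write $[z]=\|az_x\|_{L^3(L^\infty)}$ and
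\[
\mathcal B(z,\zeta)=|z\zeta|+|z\zeta_x|+|z_x\zeta|+\gamma|z_x\zeta_x|.
\]
At each time we have $|z|\le A\|az_x\|_\infty$ and $|z_x|\le a^{-1}\|az_x\|_\infty$. H\"older's inequality in $t$ gives
\begin{equation}\label{tri}
\int_Q|p^i|\,\mathcal B(z,\zeta)\le C\alpha_iR\,[z][\zeta]\int_0^1A\Big(\frac1a+\frac\gamma{a^2}\Big)\le C\alpha_iR\,[z][\zeta].
\end{equation}

\noindent\textbf{Step 1. Minimality.} In \eqref{ident} we have $|\cR|\le C\mathcal B(z,z)$ by $(F_2)$, and $[z]\le C\|w\|$ by Proposition \ref{flux}. So the change of $J_i$ is at least $\mu_i(\frac12-C\eps R)\|w\|^2\ge0$, for every $w$.

\noindent\textbf{Step 2. Uniqueness.} Let $\bar v=v+w$ be another quasi-equilibrium, with state $\bar y=y+z$ and adjoint states $\bar p^i$. Then $\|z\|+[z]\le C\sum_j\|w^j\|$. Let $\zeta$ solve $\cP_{b_1^{\bar y},c_1^{\bar y}}\zeta=w^i$, $\zeta(0)=0$, so that $\|\zeta\|+[\zeta]\le C\|w^i\|$. We have $\cP_{b_1^y,c_1^y}\zeta=w^i-\cR'$ with $|\cR'|\le C\mathcal B(z,\zeta)$. Pairing the first equation with $\bar p^i$ and the second with $p^i$ gives
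\[
-\mu_i\|w^i\|^2=\int_Q(\bar p^i-p^i)w^i=\alpha_i\int_Qz\zeta\chi_{\omega_{i,d}}-\int_Qp^i\cR'.
\]
By \eqref{tri}, $\|w^i\|\le C\eps_iR\sum_j\|w^j\|$. Summing over $i$ yields $w=0$.
\end{proof}

\section{Carleman estimates}\label{carl}

We follow the general scheme of \cite{FI,ACF}, with a different weight. The multiplier in Lemma \ref{stat} is a truncated variant of the one used for degenerate waves in \cite{ACL}. Weights of low regularity adapted to the coefficients also occur in resolvent estimates \cite{Dat}.

By the Lebesgue density theorem and Egorov's theorem, there are $x_0>0$ and a compact set $E\subset\omega\cap(2x_0,1-2x_0)$ of positive measure such that
\begin{equation}\label{dens}
|\omega\cap(x-\ell,x+\ell)|\ge\ell\qquad(x\in E,\ 0<\ell\le x_0).
\end{equation}
Let $B=2+2\max_{[x_0,1]}(|a'|/a+1/x)$. Define $q=\sqrt x$ on $[0,x_0]$ and $q=\sinh\zeta$ on $[x_0,1]$, where $\sinh\zeta(x_0)=\sqrt{x_0}$ and $\zeta'=B-B_1\chi_E$. The constant $B_1$ is chosen so that $\zeta(1)=0$. Then $q$ is Lipschitz on $[x_0,1]$, $q(1)=0$, $q^2/a$ is bounded, and
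\begin{equation}\label{q}
q'=B\cosh\zeta\ge1+|q|\Big(\frac{|a'|}a+\frac1x\Big)\quad\text{a.e. in }(x_0,1)\setminus E.
\end{equation}
For parameters $K,s\ge1$ put
\[
\Psi(x)=\int_0^x\frac qa,\qquad\sigma(t)=\frac s{T-t},\qquad k=K\sigma,\qquad\varphi=\sigma\,(K^2s-\Psi).
\]
Then $a\varphi_x=-\sigma q$, $\varphi_t=k^2-\sigma^2\Psi/s$, and
\[
\cV:=\varphi_t+a\varphi_x^2=k^2+\sigma^2\Big(\frac{q^2}a-\frac\Psi s\Big).
\]
For $K$ large and all $s\ge1$,
\begin{equation}\label{V}
\frac{k^2}2\le\varphi_t-a\varphi_x^2\le\cV\le2k^2,\qquad a\varphi_x^2\le k^2,\qquad\cV_t=\frac{2\sigma}s\cV,\qquad\frac12\le\frac{(T-t)\varphi}{K^2s^2}\le2.
\end{equation}

For $s$ large, define $\delta=\delta(t)\in(0,x_0)$ by $\sqrt{a(\delta)}/\delta=\sigma$, and set
\[
m=\max(x,\delta)^{-1/2},\qquad\eta=\sup_t\big(\delta/a(\delta)\big)^{1/2}.
\]
We have $\eta\to0$ as $s\to\infty$. The definition of $\delta$ gives
\begin{equation}\label{del}
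1\le m\le\eta\sigma,\qquad\frac{\delta^{3/2}}{a(\delta)}\le\frac\eta\sigma,\qquad\frac{\sqrt a}x\le\sigma\ \text{ for }x\ge\delta.
\end{equation}
At each fixed time we use the energies
\[
\cE_0(u)=\int_\Omega(k^2u^2+au_x^2),\qquad\cE(u)=\int_\Omega m\,(k^2u^2+au_x^2)\le\eta\sigma\,\cE_0(u).
\]
They satisfy
\begin{equation}\label{key}
\|u\|_*^2+\int_0^1\frac{u^2}x+\int_0^\delta xu_x^2\le C\frac\eta\sigma\,\cE(u).
\end{equation}
Indeed, $1/a\le C/x$. On $(\delta,1)$ we have $1/x=m^2\le\eta\sigma m$. On $(0,\delta)$, the bound $x/a\le\delta/a(\delta)$ and \eqref{hardy} give
\[
\int_0^\delta\Big(\frac{u^2}x+xu_x^2\Big)\le C\frac{\delta^{3/2}}{a(\delta)}\int_0^\delta m\,au_x^2.
\]
We fix $K$ in the next lemma and $s$ later. Until $s$ is fixed, constants are independent of $s$ and $t$.

\subsection{An intermediate Carleman estimate}

Let $r=x\delta^{-1/2}$ on $[0,\delta]$ and $r=q$ on $[\delta,1]$. Put $r_0=\tau r/(2x)$ and $Su=-Lu+\cV u$. At each time, $r$ and $r_0$ are Lipschitz in $x$.

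\begin{lemma}\label{stat}
One can fix $K$ so that, for $s$ large, $t<T$ and $u\in D(L)$,
\[
c_*\cE(u)\le-\int_\Omega Su\,(2ru_x+r_0u)+Ck^2\int_\omega u^2+Ck^{-2}\|Su\|^2,
\]
where $c_*>0$ is a constant.
\end{lemma}

\begin{proof}
\textbf{Step 1.} The flux $au_x$ is continuous on $[0,1]$, $r/a\to0$ at $0$, and $r(1)=0$. Integration by parts therefore produces no boundary term:
\[
-\int Su\,(2ru_x+r_0u)=\int\big(g_1au_x^2+g_2\cV u^2+r\cV_xu^2+r_0'auu_x\big),
\]
where $g_1=r'-ra'/a+r_0$ and $g_2=r'-r_0$. By \eqref{k}, both $g_1$ and $g_2$ are at least $(1-\tau/2)m$ on $(0,\delta)$ and at least $(1-\tau)m/2$ on $(\delta,x_0)$. By \eqref{q}, both are at least $1\ge\sqrt{x_0}\,m$ on $(x_0,1)\setminus E$. On $E$ they are bounded.

Next, $r\cV_x=\sigma^2r\big((q^2/a)'-q/(sa)\big)\ge-C\sigma^2$. This holds because $q^2/a=x/a$ increases on $(0,x_0)$, where $0\le r\le q$, and all coefficients are bounded on $[x_0,1]$. Finally, $r_0'=0$ on $(0,\delta)$, and $\sqrt a|r_0'|\le Cm\sqrt a/x\le Cm\sigma$ on $(\delta,1)$ by \eqref{del}.

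The last two terms thus contribute at least $-CK^{-1}\cE(u)$, with $C$ independent of $K$. We fix $K$ large and obtain
\[
c_*\cE(u)\le-\int Su\,(2ru_x+r_0u)+C\int_E(k^2u^2+u_x^2).
\]

\noindent\textbf{Step 2.} Let $J=(x-\ell,x+\ell)$ with $x\in E$ and $\ell\le x_0$. On $J$ the coefficient $a$ is bounded below, uniformly in $x$ and $\ell$. By \eqref{dens} and Chebyshev's inequality, $J$ contains two points at distance at least $\ell/4$ where $u^2\le2\ell^{-1}\int_{\omega\cap J}u^2$. The mean value theorem then gives a point where $u_x^2\le C\ell^{-3}\int_{\omega\cap J}u^2$. Integrating $(au_x)_x=-Lu$, and then $u_x$, we find
\[
\int_J(\ell^{-2}u^2+u_x^2)\le C\ell^{-2}\int_{\omega\cap J}u^2+C\ell^2\int_J|Lu|^2.
\]
Take $\ell=\theta/k$ and use $|Lu|\le|Su|+2k^2|u|$. For a small fixed $\theta$, the term $C\theta^2k^2\int_Ju^2$ is absorbed, so that
\[
\int_J(k^2u^2+u_x^2)\le Ck^2\int_{\omega\cap J}u^2+Ck^{-2}\int_J|Su|^2.
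\]
It remains to cover $E$ by such intervals, with overlap at most two.
\end{proof}

\begin{lemma}\label{c1}
For $s$ large, let $\rho\in H^1(0,T;L^2)\cap L^2(0,T;D(L))$ vanish near $t=T$, and let $u=e^{-\varphi}\rho$. Then
\[
\int_0^T\sigma\cE(u)\le C\Big(\|e^{-\varphi}(\rho_t-L\rho)\|^2+\int_{\omega_T}\sigma k^2u^2+k(0)^2\|u(0)\|^2\Big).
\]
\end{lemma}

\begin{proof}
The function $u$ has the same regularity as $\rho$, because $q^2\le Ca$, $q'^2\le C/x$ and \eqref{hardy} holds. We have
\[
f:=e^{-\varphi}(\rho_t-L\rho)=u_t+Su-\sigma(2ru_x+r_0u)-\sigma H,\qquad H=2(q-r)u_x+(q'-r_0)u.
\]
Since $|H|\le2\sqrt x\,|u_x|\chi_{(0,\delta)}+Cx^{-1/2}|u|$, estimate \eqref{key} gives $\sigma^2\|H\|^2\le C\eta\sigma\cE(u)$. Multiply the equation by $Su$ and integrate in $x$:
\[
\frac12\frac d{dt}\int(\cV u^2-au_x^2)+\|Su\|^2-\sigma\int Su\,(2ru_x+r_0u)=\int(f+\sigma H)Su+\frac12\int\cV_tu^2.
\]
By \eqref{V}, the right side is at most $\frac12\|Su\|^2+\|f\|^2+C(\eta+s^{-1})\sigma\cE(u)$. We apply Lemma \ref{stat} and note that $\sigma k^{-2}\le T/s$. For $s$ large,
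\[
\frac12\frac d{dt}\int(\cV u^2-au_x^2)+\frac{c_*}2\sigma\cE(u)\le\|f\|^2+C\sigma k^2\int_\omega u^2.
\]
Integration in time finishes the proof.
\end{proof}

We now include the drift, and prove the forward estimate with the same weight. Carleman estimates with sources in divergence form are usually obtained by duality \cite{IY,FT}. Here a damped auxiliary equation suffices.

\begin{prop}\label{c2}
One can fix $s$, depending only on $a,\omega,T,M$, so that the following holds for all admissible $(b,c)$ and all $G\in L^2(Q)$.
\begin{enumerate}[(a)]
\item If $\rho\in W$ and $\cP^*_{b,c}\rho=G$, then $\|e^{-\varphi}\rho\|\le C(\|e^{-\varphi}G\|+\|\rho\|_{L^2(\omega_T)}+\|\rho(0)\|)$.
\item If $\psi\in W$, $\cP_{b,c}\psi=G$ and $\psi(0)=0$, then $\|e^{-\varphi}\psi\|\le C\|e^{-\varphi}G\|$.
\end{enumerate}
\end{prop}

\begin{proof}
For $z\in W$ and $w=e^{-\varphi}z$ we have, at almost every $t<T$,
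\begin{equation}\label{conj}
\langle\pm z_t+Lz,e^{-2\varphi}z\rangle=\pm\frac12\frac d{dt}\|w\|^2+\int\big(aw_x^2+(\pm\varphi_t-a\varphi_x^2)w^2\big).
\end{equation}

(a) Assume first that $\rho=0$ on $[T',T]$ for some $T'<T$. Write $\rho=\rho_1+\rho_2$, where both terms vanish on $[T',T]$ and
\[
-\partial_t\rho_1+L\rho_1+3k^2\rho_1=(b\rho)_x,\qquad-\partial_t\rho_2+L\rho_2=G-c\rho+3k^2\rho_1.
\]
Put $u=e^{-\varphi}\rho$ and $u_j=e^{-\varphi}\rho_j$. By \eqref{conj} and \eqref{V},
\[
-\frac12\frac d{dt}\|u_1\|^2+\cE_0(u_1)\le-\int bu\,(u_{1,x}-\varphi_xu_1)\le C\|u\|_*\,\cE_0(u_1)^{1/2}.
\]
Multiply by the increasing function $k^2$, integrate, and use \eqref{key}:
\begin{equation}\label{u1}
k(0)^2\|u_1(0)\|^2+\int_0^Tk^2\cE_0(u_1)\le C\int_0^Tk^2\|u\|_*^2\le C\eta\int_0^T\sigma\cE(u).
\end{equation}
The left side of \eqref{u1} controls $\|k^2u_1\|^2$, $\int\sigma\cE(u_1)$ and $\int_Q\sigma k^2u_1^2$. The equation for $\rho_2$ has a source in $L^2(Q)$, so maximal regularity allows us to apply Lemma \ref{c1} to $\rho_2$. Since $u=u_1+u_2$, we get
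\[
\int_0^T\sigma\cE(u)\le C\Big(\|e^{-\varphi}G\|^2+\int_{\omega_T}\sigma k^2u^2+k(0)^2\|u(0)\|^2\Big)+C(\eta+s^{-1})\int_0^T\sigma\cE(u).
\]
The last term is absorbed for $s$ large. Once $s$ is fixed, $\sigma k^2e^{-2\varphi}$ is bounded, and (a) follows in this case.

In general, multiply $\rho$ by a time cutoff $\vartheta_n$ equal to $1$ on $[0,T-2/n]$ and to $0$ on $[T-1/n,T]$, with $|\vartheta_n'|\le Cn$. By \eqref{V}, $\|e^{-\varphi}\vartheta_n'\rho\|\to0$, and we let $n\to\infty$.

(b) Let $w=e^{-\varphi}\psi$. By \eqref{conj} and \eqref{V},
\[
\frac12\frac d{dt}\|w\|^2+\frac12\cE_0(w)\le\|e^{-\varphi}G(t)\|\,\|w\|+C\cE_0(w)^{1/2}\|w\|_*.
\]
By \eqref{key}, $\|w\|_*^2\le C\eta^2\cE_0(w)$. For $s$ large we absorb the last term, integrate over $(0,T')$, and let $T'\to T$.
\end{proof}

From now on $s$ is fixed and $\Lambda=2K^2s^2$, so that $\kappa\le e^{-\varphi}$.

\subsection{An observability inequality}

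To remove $\rho(0)$ from the right side of Proposition \ref{c2}(a), we use the theorem of Saut and Scheurer \cite[Theorem 1.1]{SS} in the following form. Let $J$ be a bounded interval, let $a\in C^1(\overline J)$ be positive, and let $\tilde b$ be bounded. A solution $U\in H^1(0,T';L^2(J))\cap L^2(0,T';H^2(J))$ of $U_t+aU_{xx}=\tilde bU_x$ that vanishes on $(0,T')\times J'$, for a nonempty open interval $J'\subset J$, vanishes identically.

\begin{lemma}\label{uc}
Let $\rho\in L^2(0,T';V)\cap H^1(0,T';V')$ satisfy $\cP^*_{b,c}\rho=0$, and suppose that $\rho=0$ a.e. in $(0,T')\times\omega$. Then $\rho=0$.
\end{lemma}

\begin{proof}
Let $J\Subset\Omega$ be an open interval containing $E$. Solve $\cP_{b,c}\zeta=0$ in $(0,T')\times J$ with $\zeta=1$ on the parabolic boundary. By the $L^p$ theory \cite[Theorem IV.9.1]{LSU}, $\zeta\in W^{2,1}_p$ for all $p<\infty$, so $\zeta$ and $\zeta_x$ are bounded. The maximum principle gives $\zeta\ge e^{-MT}$. The two equations imply
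\[
(\zeta\rho)_t=(a\zeta_x\rho-a\zeta\rho_x-b\zeta\rho)_x.
\]
Hence there is $U\in H^1(L^2)\cap L^2(H^2)$ with $U_x=\zeta\rho$ and $U_t=a\zeta_x\rho-a\zeta\rho_x-b\zeta\rho$. It solves
\[
U_t+aU_{xx}=(2a\zeta_x/\zeta-b)U_x.
\]
On $(0,T')\times E$ we have $\rho=\rho_x=0$ a.e., and so $U_t=U_x=0$ a.e. By Fubini's theorem, there is $x_1\in E$ such that $U_x(\cdot,x_1)=0$ and $U(\cdot,x_1)$ is constant. We may take this constant to be zero. Then $U\chi_{\{x>x_1\}}$ and $U\chi_{\{x<x_1\}}$ are solutions in the same class, and each vanishes on a subinterval. Thus $U=0$, and $\rho=0$ on $(0,T')\times J$. Since $J$ is arbitrary, the lemma follows.
\end{proof}

\begin{prop}\label{c3}
If $\rho\in W$ and $\cP^*_{b,c}\rho=G\in L^2(Q)$, then
\[
\|\rho(0)\|+\|e^{-\varphi}\rho\|\le C\big(\|e^{-\varphi}G\|+\|\rho\|_{L^2(\omega_T)}\big).
\]
\end{prop}

\begin{proof}
By Proposition \ref{c2}(a), it suffices to bound $\|\rho(0)\|$. If this fails, there are admissible $(b_n,c_n)$ and solutions with $\|\rho_n(0)\|=1$ and $\|e^{-\varphi}G_n\|+\|\rho_n\|_{L^2(\omega_T)}\to0$. Then $\|e^{-\varphi}\rho_n\|$ is bounded. A time cutoff and Proposition \ref{wp}(a) give, for $T'<T''<T$,
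\begin{equation}\label{cut}
\|\rho_n(0)\|+\|\rho_n\|_{W(0,T')}\le C\big(\|G_n\|_{L^2((0,T'')\times\Omega)}+\|\rho_n\|_{L^2((0,T'')\times\Omega)}\big),
\end{equation}
where $W(0,T')$ is the space $W$ on $(0,T')$. Along a subsequence, $\rho_n\to\rho$ weakly in $W(0,T/2)$ and, by the Aubin--Lions lemma, strongly in $L^2(0,T/2;C([0,1]))$. Also $(b_n,c_n)\to(b,c)$ weakly-$*$.

The limit solves $\cP^*_{b,c}\rho=0$ and vanishes on $(0,T/2)\times\omega$. So $\rho=0$ by Lemma \ref{uc}. Now \eqref{cut} with $T''=T/2$ gives $\rho_n(0)\to0$, a contradiction.
\end{proof}

The adjoint of \eqref{lin} is
\begin{equation}\label{adj}
\left\{\begin{array}{ll}
\cP^*_{b_0,c_0}\rho=\sum_i\eps_i\psi^i\chi_{\omega_{i,d}},&\rho(T)=\rho^T,\\
\cP_{b_1,c_1}\psi^i=-\rho\chi_{\omega_i},&\psi^i(0)=0.
\end{array}\right.
\end{equation}
For small $\eps$ it has a unique solution for each $\rho^T\in L^2(\Omega)$, by contraction as in Lemma \ref{apr}. The function $\psi^i$ depends on $i$ only through the set $\cO=\omega_i$, and we also denote it by $\psi^\cO$.

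\begin{theorem}\label{obs}
There are $C_0>0$ and $\eps_*\in(0,\eps_0]$, depending only on $a,\omega,T,M$, such that for $\eps\le\eps_*$ every solution of \eqref{adj} satisfies
\[
\|\rho(0)\|+\max_i\|\kappa\psi^i\|\le C_0\|\rho\|_{L^2(\omega_T)}.
\]
\end{theorem}

\begin{proof}
Proposition \ref{c2}(b) gives $\|\kappa\psi^i\|\le\|e^{-\varphi}\psi^i\|\le C\|e^{-\varphi}\rho\|$. By Proposition \ref{c3},
\[
\|\rho(0)\|+\|e^{-\varphi}\rho\|\le C\eps\|e^{-\varphi}\rho\|+C\|\rho\|_{L^2(\omega_T)}.
\]
The first term on the right is absorbed for small $\eps$.
\end{proof}

\section{Null controllability of the semilinear system}\label{null}

\begin{prop}\label{linear}
Let $\eps\le\eps_*$ and $D<\infty$. For any admissible pairs there is $h$ with $\|h\|\le C_0D$ such that the solution of \eqref{lin} satisfies $y(T)=0$.
\end{prop}

\begin{proof}
Pair the equation for $y$ with $\rho$, and the equation for $p^i$ with $\psi^i$. The coupling terms cancel, and
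\[
\int_\Omega y(T)\rho^T=\int_{\omega_T}h\rho+\int_\Omega y^0\rho(0)-\sum_\cO\int_QY_\cO\psi^\cO.
\]
By Theorem \ref{obs}, the last two terms define a linear functional of $\rho|_{\omega_T}$ of norm at most $C_0D$. The Hahn--Banach and Riesz theorems provide $h$ with $\|h\|\le C_0D$ for which the right side vanishes for all $\rho^T$.
\end{proof}

\subsection{Proof of Theorems \ref{T1} and \ref{T2}}

As in \cite{DKDZ}, we use a set-valued fixed point theorem. For $z\in Z$, let $\mathcal G(z)$ be the set of states $y$ of \eqref{lin}, with the coefficients \eqref{coef}, such that $y(T)=0$ and the leader satisfies $\|h\|\le C_0D$. This set is convex, and it is nonempty by Proposition \ref{linear}. By Lemma \ref{apr} and Proposition \ref{wp}(c), all these sets lie in one compact convex subset of $Z$.

The graph of $\mathcal G$ is closed. Indeed, let $z_n\to z$ and $y_n\to y$ in $Z$, with $y_n\in\mathcal G(z_n)$. The coefficients converge in measure, so $p^i_n\to p^i$ in $W$ by Proposition \ref{wp}(b). Along a subsequence, $h_n\rightharpoonup h$ in $L^2(\omega_T)$ and $y_n\rightharpoonup y$ in $W$. We can therefore pass to the limit in \eqref{lin} and in the condition $y_n(T)=0$.

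The Kakutani--Fan--Glicksberg theorem gives $y\in\mathcal G(y)$. By Proposition \ref{char}, this proves Theorem \ref{T1}.

Now fix any $h$, drop the condition $y(T)=0$, and repeat the argument. It shows that a quasi-equilibrium exists whenever $\eps\le\eps_0$. With $\eps^*=\min(\eps_*,\eps_{\rm N})$, Proposition \ref{nash} gives Theorem \ref{T2}(i). Part (ii) follows by applying (i) to the leader of Theorem \ref{T1}. \qed

\section{Sharpness of the integral condition}\label{sharp}

We use the regions of Theorem \ref{T3} and write $\Phi(\xi)=\sqrt{1+\xi^2}-1$. Let $e=\vartheta A$, where $\vartheta\ge0$ is smooth, equal to $1$ on $[0,\frac14]$ and to $0$ on $[\frac13,1]$. Then $e\in D(L)$ and $Le$ is bounded. Given a smooth function $\beta\ge0$ with $\beta(T)=0$ and any $\lambda>0$, set
\[
P=\beta(t)e(x),\qquad g=-P_t+LP,\qquad y_{1,d}=-\lambda g/\eps_1,\qquad y_{2,d}=\lambda g/\eps_2.
\]
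These targets are bounded, they are small with $\lambda$, and $Y_\cO=0$.

Our nonlinearities are independent of $y$. At a quasi-equilibrium with state $y$ and $b_1=b_1^y$, we thus have
\begin{equation}\label{split}
p^1=\alpha_1d+\mu_1\lambda\hat P,\qquad p^2=\alpha_2d-\mu_2\lambda\hat P,\qquad v^1+v^2=-\eps d\chi_\cO,
\end{equation}
where $\cP^*_{b_1,0}d=y$, $\cP^*_{b_1,0}\hat P=g$ and $d(T)=\hat P(T)=0$.

\subsection{Proof of Theorem \ref{T3}(i)}

Take $\beta\in C_c^\infty(0,T)$ nonzero, and let $\eps\le\eps_0$. Suppose that Nash equilibria $v_n$ exist for a sequence $(y^0_n,h_n)\to0$. Since $Y_\cO=0$, Lemma \ref{apr} gives $y_n\to0$ in $W$. So $b_1^{y_n}\to0$ in measure, and $d_n\to0$, $\hat P_n\to P$ in $W$. Hence $v_n\to v=(-\lambda P,\lambda P)$.

The costs are continuous in $(y^0,h,v)$. Therefore $v$ is a Nash equilibrium for $y^0=0$, $h=0$, with state $y=0$ and $p^1=\mu_1\lambda P$.

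Let the first follower deviate by $\varsigma w$, where $w=P_t+LP$, and let $z^\varsigma$ be the new state. By \eqref{ident},
\[
2\mu_1\lambda\int_Q\gamma P\,\Phi(z^\varsigma_x)\le\alpha_1\|z^\varsigma\|^2+\mu_1\varsigma^2\|w\|^2.
\]
By \eqref{gat}, $z^\varsigma/\varsigma\to P$ in $W$. The integrand is nonnegative, so Fatou's lemma along a subsequence yields
\begin{equation}\label{fatou}
\mu_1\lambda\int_Q\gamma PP_x^2\le\alpha_1\|P\|^2+\mu_1\|w\|^2.
\end{equation}
For $x<\frac14$ we have $PP_x^2=\beta^3A/a^2$. The left side of \eqref{fatou} is therefore infinite, a contradiction. \qed

\begin{remark}
If $\gamma=1$ and $I(a,1)<\infty$, inequality \eqref{fatou} still fails for large $\lambda$. So the dependence of the penalization on $R$ in Theorem \ref{T2} cannot be removed.
\end{remark}

\subsection{Proof of Theorem \ref{T3}(ii)}

We write $O(r^\infty)$ for a quantity that is $O(r^n)$ for every $n$ as $r\to0$. Let $B_r=(T-r^{2-\alpha},T)\times(0,r)$. The next lemma is proved in the Appendix.

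\begin{lemma}\label{flat}
Let $a=x^\alpha$, $0<\alpha<1$. Suppose that $y,d\in W$ satisfy $y(T)=d(T)=0$ and
\[
\cP_{b_0,0}y=-\eps d,\qquad\cP^*_{b_1,0}d=y\qquad\text{in }(0,T)\times(0,\tfrac12),
\]
with bounded $b_0,b_1$. Then $\int_{B_r}(y^2+ay_x^2+d^2)=O(r^\infty)$.
\end{lemma}

Choose an integer $n$ with $n(3\alpha-2)>3$, and set
\[
\beta=T-t,\qquad\Gamma=\{(t,x)\in Q:(T-t)^n<x<2(T-t)^n\},\qquad F=\chi_\Gamma\,\Phi(\xi).
\]
Suppose that, for some $(y^0,h)$, there is a Nash equilibrium with $y(T)=0$.

\noindent\textbf{Step 1. The adjoint state on $\Gamma$.} By \eqref{split}, Lemma \ref{flat} applies. For small $\theta$, the set $\Gamma_\theta=\Gamma\cap\{\theta/2<T-t<\theta\}$ lies in $B_r$ with $r=\theta^{1/(2-\alpha)}$, and $a\ge(\theta/2)^{n\alpha}$ on it. Hence
\[
\|y_x/\sqrt a\|_{L^2(\Gamma_\theta)}+\|d\|_{L^2(\Gamma_\theta)}=O(\theta^\infty).
\]
We have $\cP^*_{b_1,0}(\hat P-P)=(b_1P)_x$ and $|b_1|\le\chi_\Gamma|y_x|$. Summing over $\Gamma_\theta,\Gamma_{\theta/2},\dots$, we see that this source is $O(\theta^\infty)$ in $L^2(T-\theta,T;V')$. Proposition \ref{wp}(a) and \eqref{split} then give
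\[
\|p^1-\mu_1\lambda P\|_{L^2(\Gamma_\theta)}=O(\theta^\infty).
\]

\noindent\textbf{Step 2. A profitable deviation.} Let $z=\beta_0((T-t)/\theta)\,e(x)$ with a fixed nonzero $\beta_0\in C_c^\infty(\frac12,1)$. For small $\theta$, the function
\[
w_\varsigma=\varsigma(z_t+Lz)+\chi_\Gamma\big(\Phi(y_x+\varsigma z_x)-\Phi(y_x)\big)
\]
is bounded and vanishes outside $(0,T)\times\cO$. If the first follower deviates by $w_\varsigma$, the state becomes $y+\varsigma z$. Expression \eqref{ident} is nonnegative. Divide it by $\varsigma^2/2$ and let $\varsigma\to0$. Since $z_x$ is bounded on $\Gamma_\theta$, dominated convergence gives
\[
\int_{\Gamma_\theta}p^1\Phi''(y_x)z_x^2\le\alpha_1\|z\|^2+\mu_1\|z_t+Lz+b_1z_x\|^2\le C\theta^{-1}.
\]
The last bound uses $|z_x|\le C\theta^{-n\alpha}$ on $\Gamma_\theta$ and Step 1.

Now $|\Phi''|\le1$ and $|\Phi''(\xi)-1|\le C|\xi|$. By Step 1 again, the left side equals
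\[
\mu_1\lambda\int_{\Gamma_\theta}Pz_x^2+O(\theta^\infty).
\]
On $\Gamma_\theta$ we have $Pz_x^2=(1-\alpha)^{-1}(T-t)\beta_0^2\,x^{1-3\alpha}$, so this integral is at least $C^{-1}\theta^{2-n(3\alpha-2)}$. By the choice of $n$, we reach a contradiction as $\theta\to0$. \qed

\section{Conclusion}

For the one-dimensional weakly degenerate equation, Stackelberg--Nash null controllability needs no geometric relation between the regions, provided that the followers are sufficiently penalized and the targets decay. At the level of quasi-equilibria, every $C^1$ nonlinearity with bounded derivatives and $F(t,x,0,0)=0$ is allowed, for all $\tau<1$. For true equilibria and the class $(F_2)$, the exact condition for Theorem \ref{T2} is $I(a,\gamma)<\infty$.

We have not treated small $\mu_i$, strong degeneracy or higher dimensions. When $I(a,\gamma)=\infty$ and each target decays separately, we do not know whether a leader violating the bound $\|h\|\le C_0D$ can always restore a Nash equilibrium with $y(T)=0$.

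\section{Appendix}

\subsection{Proof of Proposition \ref{wp}}

Let $\mathcal Sf(t)=\int_0^te^{-(t-t')L}f(t')\,dt'$, and equip $Z$ with the norm
\[
\|u\|_\lambda^2=\int_0^Te^{-2\lambda t}\big(\|u\|_V^2+\lambda\|u\|^2\big)\,dt.
\]
By the energy identity and \eqref{ehr}, the maps $z\mapsto\mathcal S(bz_x)$, $\mathcal S((bz)_x)$, $\mathcal S(cz)$ and $\mathcal SF(z,z_x)$ have Lipschitz constants that tend to $0$ as $\lambda\to\infty$, uniformly in the coefficients. This proves (a) and (d), after reversing time for $\cP^*$.

For (b), let $z$ be the solution of the limit problem. By dominated convergence, $\sqrt a\,(b_n-b)z_x$, $(b_n-b)z/\sqrt a$ and $(c_n-c)z$ tend to $0$ in $L^2(Q)$. It suffices to apply (a) to the difference of the solutions.

For (c), a sequence $z_n$ of such solutions is bounded in $W$. By the Aubin--Lions lemma, a subsequence is Cauchy in $L^2(0,T;L^2(dx/a))$. The functions $\sqrt a\,(\partial_tz_n+Lz_n)$ are bounded in $L^2(Q)$. The energy identity then gives $\|z_n-z_j\|_Z^2\le C\|(z_n-z_j)/\sqrt a\|\to0$. \qed

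\subsection{Proof of Proposition \ref{flux}}

We use Stein's theorem \cite[Chapter III, Theorem 1]{Stein}. A self-adjoint semigroup $(T_t)$ that is contractive on every $L^\nu$ is bounded analytic on $L^\nu$ for $1<\nu<\infty$. In particular, $\|\partial_tT_t\|_{L^\nu\to L^\nu}\le C_\nu/t$. Below, $0<t\le T$.

\noindent\textbf{Step 1.} Let $z\in D(L)$, and let $J\subset\Omega$ be an interval of length $\ell$. Each outer third of $J$ contains a point where $|z|\le3\ell^{-1}\int_J|z|$. By the mean value theorem,
\begin{equation}\label{loc}
\sup_J|az_x|\le C\ell^{-2}\int_J|z|+\int_J|Lz|.
\end{equation}
The semigroup $e^{-tL}$ is sub-Markovian. Taking $\ell=\sqrt{t/T}$ and using H\"older's inequality and Stein's theorem, we get
\begin{equation}\label{s1}
\|A^{-1}e^{-tL}f\|_\infty\le\|a\partial_xe^{-tL}f\|_\infty\le Ct^{-(1+1/\nu)/2}\|f\|_{L^\nu},\qquad1<\nu\le2.
\end{equation}

\noindent\textbf{Step 2.} Put $N_\nu(f)=\|f/A\|_{L^\nu(A^2dx)}$, so that $N_1(f)=\int A|f|$ and $N_2(f)=\|f\|$. Since $aA'=1$, testing the equation with $(\pm e^{-tL}f-A)^+$ shows that $|f|\le A$ implies $|e^{-tL}f|\le A$. Thus $f\mapsto A^{-1}e^{-tL}(Af)$ satisfies the hypotheses of Stein's theorem for the measure $A^2dx$.

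The dual of \eqref{s1} with $\nu=2$ is $N_2(e^{-tL}f)\le Ct^{-3/4}N_1(f)$. By H\"older's inequality, $N_\nu(e^{-tL}f)\le Ct^{-\frac32(1-1/\nu)}N_1(f)$ for $1<\nu\le2$. We apply Stein's theorem to $Le^{-tL/2}$, use $N_1\le CN_\nu$, and take $\nu$ close to $1$. With $\iota=(1-\tau)/12$, this gives
\begin{equation}\label{s2}
N_1(e^{-tL}f)\le N_1(f),\qquad N_1(Le^{-tL}f)\le Ct^{-1-\iota}N_1(f).
\end{equation}

\noindent\textbf{Step 3.} For $z\in D(L)$ we have $\int ALz=-A(1)(az_x)(1)$ and $az_x(x)=(az_x)(1)+\int_x^1Lz$. Hence $A|az_x|\le2N_1(Lz)$. For $0<\varrho\le\frac12$ it follows that
\[
\int_0^\varrho A|z_x|\le2A(\varrho)N_1(Lz)\le C\varrho^{1-\tau}N_1(Lz).
\]
On $[\varrho,1]$ we have $a,A\ge\varrho/C$. Divide this interval into pieces of length between $\varrho^3$ and $2\varrho^3$, and apply \eqref{loc} to each. Altogether,
\[
N_1(z_x)\le C\varrho^{-5}N_1(z)+C\varrho^{1-\tau}N_1(Lz).
\]
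With $\varrho=\frac12(t/T)^{1/6}$ and \eqref{s2}, we obtain $N_1(\partial_xe^{-tL}f)\le Ct^{\iota-1}N_1(f)$. By duality,
\begin{equation}\label{s3}
\|A^{-1}e^{-tL}(H_x)\|_\infty\le Ct^{\iota-1}\|H/A\|_\infty.
\end{equation}

\noindent\textbf{Step 4.} By Proposition \ref{wp}(a), we may include the term with $c$ in $f$. After reversing time for $p$,
\[
z=\mathcal Sf-\mathcal S(bz_x),\qquad p=\mathcal Sf+\mathcal S((bp)_x).
\]
Since $t^{-3/4}\in L^{6/5}(0,T)$, estimate \eqref{s1} and Young's inequality bound $a(\mathcal Sf)_x$ and $A^{-1}\mathcal Sf$ in $L^3(L^\infty)$ by $C\|f\|$.

Choose $\nu\in(1,2]$ with $\nu\tau<1$. Then $\|bz_x\|_{L^\nu}\le C\|az_x\|_\infty$, and also $\|bp/A\|_\infty\le M\|p/A\|_\infty$. The kernels in \eqref{s1} and \eqref{s3} are integrable in time. So for $\lambda$ large, $z\mapsto\mathcal S(bz_x)$ is a contraction for the norm $\|e^{-\lambda t}az_x\|_{L^3(L^\infty)}$, and $p\mapsto\mathcal S((bp)_x)$ is a contraction for the norm $\|e^{-\lambda t}p/A\|_{L^3(L^\infty)}$. The Neumann series for $z$ and $p$, which converge in $Z$, therefore converge in these norms too. \qed

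\subsection{Proof of Lemma \ref{flat}}

Let $\hat B_R=(-R^{2-\alpha},0)\times(0,R)$. The change of variables $(t,x)\mapsto(T+r^{2-\alpha}t,rx)$ preserves the principal parts of the system. It multiplies the drifts by $r^{1-\alpha}$ and the couplings by $r^{2-\alpha}$.

Multiply a rescaled solution by a smooth cutoff that equals $1$ on $\hat B_R$, is independent of $x$ near $x=0$, and vanishes near $x=2R$ and near $t=-(2R)^{2-\alpha}$. The commutators are bounded in $L^2(V')$ by the $L^2$ norm of the solution. As $d$ vanishes at the final time, Proposition \ref{wp}(a) on $\hat B_{2R}$ gives the following local estimate: the $W$ norm of the truncated pair is at most $C_R$ times the $L^2(\hat B_{2R})$ norm of the pair, uniformly for small $r$. It thus suffices to show that $\mathfrak m(r)=\|(y,d)\|_{L^2(B_r)}$ is $O(r^\infty)$.

Suppose that $r^{-n}\mathfrak m(r)$ is unbounded as $r\to0$, and fix a small $\bar r$. There are $r_j\to0$ such that $r_j$ maximizes $r^{-n}\mathfrak m(r)$ on $[r_j,\bar r]$. Rescale by $r_j$ and normalize in $L^2(\hat B_1)$. The resulting pairs have norm at most $R^n$ on $\hat B_R$ for $1\le R\le\bar r/r_j$. By the local estimate and the Aubin--Lions lemma, a subsequence converges in $L^2(\hat B_R)$, for all $R$, to a pair $(\hat y,\hat d)\ne0$. This pair satisfies the Dirichlet condition at $x=0$, and
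\[
\hat y_t+L\hat y=0,\quad-\hat d_t+L\hat d=0\quad(t<0,\ x>0),\qquad\hat y(0)=\hat d(0)=0,\qquad\|(\hat y,\hat d)\|_{L^2(\hat B_R)}\le R^n
\]
for $R\ge1$. We show that both components vanish.

Let $\zeta=\exp(-x^{1-\alpha/2})$, so that $a\zeta_x^2\le\zeta^2$. Test the equation for $\hat d$ with $((\zeta-\zeta(R))^+)^2\hat d$ and let $R\to\infty$. This gives
\[
\int\zeta^2\hat d(t)^2\le2\int_t^0\!\!\int\zeta^2\hat d^2<\infty.
\]
Gronwall's lemma yields $\hat d=0$.

For $\hat y$ we use the argument showing that ancient caloric functions of polynomial growth are polynomials in time \cite{CM}. The local estimate, maximal regularity after a second cutoff, and scaling give
\[
\|\hat y_t\|_{L^2(\hat B_R)}\le CR^{\alpha-2}\|\hat y\|_{L^2(\hat B_{4R})}.
\]
Applying the local estimate to backward difference quotients shows that $\hat y_t$ is a solution in the same class. Iterating, we find $\|\partial_t^j\hat y\|_{L^2(\hat B_R)}\le C_jR^{n-j(2-\alpha)}$. Letting $R\to\infty$ gives $\partial_t^j\hat y=0$ for large $j$. Thus $\hat y$ is a finite sum $\sum_it^i\hat y_i(x)$ with $(i+1)\hat y_{i+1}=-L\hat y_i$. Since $\hat y_0=0$, we conclude that $\hat y=0$, a contradiction. \qed

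\begin{thebibliography}{99}\small
\bibitem{ACF} F. Alabau-Boussouira, P. Cannarsa, G. Fragnelli, Carleman estimates for degenerate parabolic operators with applications to null controllability, \emph{J. Evol. Equ.} 6 (2006), 161--204.
\bibitem{ACL} F. Alabau-Boussouira, P. Cannarsa, G. Leugering, Control and stabilization of degenerate wave equations, \emph{SIAM J. Control Optim.} 55 (2017), 2052--2087.
\bibitem{AAF} F. D. Araruna, B. S. V. Ara\'ujo, E. Fern\'andez-Cara, Stackelberg--Nash null controllability for some linear and semilinear degenerate parabolic equations, \emph{Math. Control Signals Systems} 30 (2018).
\bibitem{AFGS} F. D. Araruna, E. Fern\'andez-Cara, S. Guerrero, M. C. Santos, New results on the Stackelberg--Nash exact control of linear parabolic equations, \emph{Systems Control Lett.} 104 (2017), 78--85.
\bibitem{AFS} F. D. Araruna, E. Fern\'andez-Cara, M. C. Santos, Stackelberg--Nash exact controllability for linear and semilinear parabolic equations, \emph{ESAIM Control Optim. Calc. Var.} 21 (2015), 835--856.
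\bibitem{BMO} I. Boutaayamou, L. Maniar, O. Oukdach, Stackelberg--Nash null controllability of heat equation with general dynamic boundary conditions, arXiv:2109.02356.
\bibitem{CM} T. H. Colding, W. P. Minicozzi II, Optimal bounds for ancient caloric functions, \emph{Duke Math. J.} 170 (2021), 4171--4182.
\bibitem{Dat} K. Datchev, Quantitative limiting absorption principle in the semiclassical limit, \emph{Geom. Funct. Anal.} 24 (2014), 740--747.
\bibitem{DKDZ} L. Djomegne, C. Kenne, R. Dorville, P. Zongo, Hierarchical null controllability of a semilinear degenerate parabolic equation with a gradient term, arXiv:2209.12450.
\bibitem{FT} C. Flores, L. de Teresa, Carleman estimates for degenerate parabolic equations with first order terms and applications, \emph{C. R. Math. Acad. Sci. Paris} 348 (2010), 391--396.
\bibitem{FI} A. V. Fursikov, O. Yu. Imanuvilov, \emph{Controllability of Evolution Equations}, Lecture Notes Series 34, Seoul National University, 1996.
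\bibitem{GLY} A. S. Gamboa, J. L\'imaco, L. P. Yapu, Stackelberg--Nash strategy for the null controllability of semilinear degenerate equations in non-cylindrical domains, arXiv:2510.00173.
\bibitem{GYZ} H. Gao, W. Yang, M. Zhang, Hierarchical control for the semilinear parabolic equations with interior degeneracy, arXiv:2310.19254.
\bibitem{IY} O. Yu. Imanuvilov, M. Yamamoto, Carleman inequalities for parabolic equations in Sobolev spaces of negative order and exact controllability for semilinear parabolic equations, \emph{Publ. Res. Inst. Math. Sci.} 39 (2003), 227--274.
\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov, N. N. Ural'tseva, \emph{Linear and Quasilinear Equations of Parabolic Type}, American Mathematical Society, 1968.
\bibitem{Lions} J.-L. Lions, Some remarks on Stackelberg's optimization, \emph{Math. Models Methods Appl. Sci.} 4 (1994), 477--487.
\bibitem{SS} J.-C. Saut, B. Scheurer, Unique continuation for some evolution equations, \emph{J. Differential Equations} 66 (1987), 118--139.
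\bibitem{Stein} E. M. Stein, \emph{Topics in Harmonic Analysis Related to the Littlewood--Paley Theory}, Princeton University Press, 1970.
\bibitem{WD} C. Wang, R. Du, Carleman estimates and null controllability for a class of degenerate parabolic equations with convection terms, \emph{SIAM J. Control Optim.} 52 (2014), 1457--1480.
\bibitem{WZDL} C. Wang, Y. Zhou, R. Du, Q. Liu, Carleman estimate for solutions to a degenerate convection-diffusion equation, \emph{Discrete Contin. Dyn. Syst. Ser. B} 23 (2018), 4207--4222.
\bibitem{WZ} M. Wang, C. Zhang, Observability from measurable sets for heat equations with bounded space-time potentials, arXiv:2611.16811.
\bibitem{Zhu} X. Zhu, Observability from measurable sets for one-dimensional heat equations with bounded spacetime potentials, arXiv:2610.05704.
\end{thebibliography}
\end{document}
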